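# The Price of Missing Channel State Information in Multi-Client Age-of-Information Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless federated learning, a server distributes $N$ channels among $M\le N$ clients without knowing which channels will work. Li et al. measure the resulting staleness by Age of Information (AoI) and define regret against an oracle with instantaneous channel state information (CSI). We determine how closely this oracle can be approached on arbitrary channel sequences. When every client holds exactly one channel, the worst-case regret is quadratic in the horizon. The optimal competitive ratio for total AoI is then exactly $(1+\rho)/(1-\rho)$, where $\rho=(1-1/N)^M$. We also obtain the exact ratio for every power of the AoI, for the maximum AoI, and for the worst client weights. Uniformly random matching attains all of them, so neither learning nor age-aware matching improves the worst case. If a client may repeat its update on several channels, the ratios become bounded in $N$. They are $\Theta(1)$ for total AoI, $\Theta(\log^*M)$ for maximum AoI, and $\Theta(\log M/\log\log M)$ for weighted AoI. For $N\ge 2M$, the second ratio is $2\log^*M\pm O(1)$.

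## I. Introduction

In asynchronous federated learning, a client whose upload fails falls behind the global model. The server can limit this staleness through its channel assignment. Under fading and jamming, however, it must choose the assignment before it knows the channel states.

One line of work treats this choice as a bandit problem. Fatale et al. [2] studied AoI regret on stationary channels, and Song et al. [3] considered non-stationary ones. Li et al. [1] extended the problem to $M$ federated clients that share $N$ channels, and added a matching rule based on contribution and AoI. For arbitrary sequences of length $T$, they gave a regret lower bound of $\Omega((1-M/N)^2\sqrt{NT})$ and an upper bound growing as $\sqrt T$. Wang et al. [4] obtained nearly matching regret bounds for drifting channels, with one transmission per round and success probabilities bounded away from zero.

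A second line uses competitive analysis and is the closest in spirit to this paper. Banerjee et al. [5] considered $M$ users with private adversarial channels and one transmission per round. They placed the optimal ratio for average AoI between $\Omega(M)$ and $O(M^2)$. Bhattacharjee and Sinha [6] treated the maximum AoI, and Mandal et al. [7] treated schedulers that have CSI. These results do not cover a shared pool of channels. Replication of updates was analyzed under stochastic assumptions by Sun and Kompella [8].

We know of no earlier determination of the competitive ratio in the model of [1]. The table lists the ratios proved here. In it, $H_M=\sum_{r\le M}1/r$, and $K$ is the number of uniform draws from $N$ coupons needed to collect $M$ specified ones.

| Cost | One channel per client | Replication allowed |
|---|---|---|
| Total AoI | exactly $\frac{1+\rho}{1-\rho}$ | less than $2.17$ |
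| Maximum AoI | exactly $2\,\mathbb E\lceil K/M\rceil-1$, which is within $1$ of $2NH_M/M$ | $\Theta(\log^*M)$ |
| Weighted AoI, worst weights | exactly $2N-1$ | $\Theta(\log M/\log\log M)$ |

The contributions are the following.

- Under the constraints of [1], we prove lower bounds for every scheduler and attain them exactly, for all $M$ and $N$.
- We find the exact total-AoI ratio on stationary channels. Arbitrary non-stationarity raises it by a factor of at most $1.082(1+1/M)$.
- We determine, up to absolute constants, what is gained by dropping the rule of one channel per client. For the maximum AoI, feedback then becomes necessary: schedulers that ignore it have ratio $\Omega(\log M)$.

Section II gives the model, and Section III analyzes the oracle. Sections IV and V treat matching and replication. Section VI evaluates the formulas, and Section VII concludes. The main lower bounds are proved in the appendices.

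## II. System Model

### A. Uploading Procedure

There are $M$ clients and $N\ge\max(M,2)$ channels. In each round $t=1,\dots,T$, the server assigns every channel to at most one client. A client is *served* if it holds at least one good channel. As in [1], the AoI starts at $a_i(0)=1$ and evolves by

$$a_i(t)=\begin{cases}1,&\text{if client } i \text{ is served in round } t,\\ a_i(t-1)+1,&\text{otherwise.}\end{cases}$$

A *matching policy* gives every client exactly one channel, as required by constraint (9a) of [1]. A *replicating policy* may give a client any number of channels, including none.

### B. Non-Stationary Wireless Network

A channel sequence $\sigma=(G_1,\dots,G_T)$ lists the set of good channels in each round. It is arbitrary but fixed in advance. This is the extremely non-stationary model of [1].

A policy may use $T$, private randomness, and all of $G_1,\dots,G_{t-1}$ when it acts in round $t$. Our lower bounds allow all of this information. Our algorithms use no feedback beyond the current ages.

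## III. Problem Formulation and Oracle Analysis

### A. Problem Formulation

For a nondecreasing function $\varphi$ of the age vector, let

$$J_\varphi(\pi,\sigma)=\mathbb E\sum_{t=0}^T\varphi(a(t)).$$

Let $\mathrm{OPT}_\varphi(\sigma)$ be the least cost achievable when $\sigma$ is known. The competitive ratio of $\pi$ is $\sup_{T,\sigma}J_\varphi/\mathrm{OPT}_\varphi$. Its infimum is denoted by $\alpha_\varphi$ over matching policies and by $\beta_\varphi$ over replicating policies.

We consider three costs.

- The *power cost* $\sum_i a_i^p$, with $p>0$, has subscript $p$. The case $p=1$ is total AoI, and $J_1-\mathrm{OPT}_1$ is the AoI regret of [1].
- The *maximum AoI* $\max_i a_i$ has subscript $\max$.
- The *weighted AoI* $\sum_i c_ia_i$ has subscript $c$. The weights $c_1\ge\dots\ge c_M\ge0$ are known and not all zero. They can represent client contributions. We put $\alpha_{\rm w}=\sup_c\alpha_c$ and $\beta_{\rm w}=\sup_c\beta_c$.

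### B. Oracle Analysis

At most $k_t=\min(|G_t|,M)$ clients can be served in round $t$. A scheduler that sees $G_t$ can serve any $k_t$ clients using a matching. Hence OPT is the same for both classes of policies.

We say that round $t$ contains $k_t$ *tokens*. Put $D_0=0$ and $D_t=k_1+\dots+k_t$. For $r\ge1$, define

$$b_r(t)=\#\{s\in\{0,\dots,t\}:D_t-D_s<r\},\qquad B_r=\sum_{t=0}^Tb_r(t),\qquad \Phi_p(r)=\sum_{t=0}^T\sum_{h=1}^rb_h(t)^p.$$

Set $\Phi_p(0)=0$. Since $b_r(t)$ is nondecreasing in $r$, the function $\Phi_p$ is convex.

**Lemma 1.** *For every sequence,*

$$\mathrm{OPT}_p=\Phi_p(M),\qquad \mathrm{OPT}_{\max}=B_M,\qquad \mathrm{OPT}_c\ge\sum_{r=1}^M c_rB_r .$$

*The first two values are attained by serving the clients in cyclic order, which needs only instantaneous CSI.*

*Proof:* The $r$-th smallest age at time $t$ equals the number of $s\in\{0,\dots,t\}$ such that fewer than $r$ distinct clients are served in rounds $s+1,\dots,t$. Those rounds serve at most $\min(M,D_t-D_s)$ distinct clients, and cyclic service attains this number. So the $r$-th smallest age is at least $b_r(t)$, with equality under cyclic service. The weighted bound follows from the rearrangement inequality. ∎

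We will also use the following standard estimate. Suppose that, in an interval $I$ of $\ell$ rounds, client $i$ is served $n$ times after the first round. Then $I$ splits into $n+1$ runs, on each of which the ages are at least $1,2,3,\dots$. By the Cauchy–Schwarz inequality,

$$\sum_{t\in I}a_i(t)\ge\frac{\ell^2}{2(n+1)}.\tag{1}$$

### C. Problem Transformation

The ages under cyclic service are determined by the last $M$ tokens. The ages of a policy without CSI depend on older tokens as well. We bound this extra cost with the theorem of Alon and Yuster [9]: for independent, identically distributed real random variables $X,Y$ and $y>x>0$,

$$\mathbb P(|X-Y|\le y)\le(2\lceil y/x\rceil-1)\,\mathbb P(|X-Y|\le x).\tag{2}$$

**Lemma 2.** *For every sequence, every $p>0$, and all positive integers $n,r$,*

$$B_{nr}\le(2n-1)B_r,\qquad \Phi_p(nr)\le n^{p+1}\Phi_p(r).$$

*Proof:* Assume $n\ge2$. Let $P_r$ count the pairs $(s,t)\in\{0,\dots,T\}^2$ with $|D_s-D_t|<r$. Then $2B_r=P_r+T+1$. Apply (2) to $D_s$ and $D_t$ for independent uniform $s,t$, with $x=r-1/n$ and $y=nr-1$. Because the $D_t$ are integers, this gives $P_{nr}\le(2n-1)P_r$, and the first inequality follows.

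For the second, number the tokens chronologically and let $\tau_j$ be the round of token $j$. Add fictitious tokens with $\tau_j=0$ for $j\le0$ and $\tau_j=T+1$ for $j>D_T$. Then

$$b_r(t)=t-\tau_{D_t-r+1}+1.\tag{3}$$

Token $j$ is among the last $r$ tokens at time $t$ exactly when $\tau_j\le t<\tau_{j+r}$. With $F(g)=\sum_{a=1}^ga^p$, this yields

$$\Phi_p(r)=\sum_{j\in\mathbb Z}F(\tau_{j+r}-\tau_j).$$

The multiset union of $\{1,\dots,g_1\},\dots,\{1,\dots,g_n\}$ contains each integer at most $n$ times. Its $a$-th smallest element is therefore at least $a/n$, so

$$F(g_1+\dots+g_n)\le n^p\sum_{h=1}^nF(g_h).$$

Take $g_h=\tau_{j+hr}-\tau_{j+(h-1)r}$ and sum over $j$. ∎

Let $\theta=(\theta_1,\dots,\theta_M)$ be nonnegative with sum at most one. Give each token an independent label, which is $i$ with probability $\theta_i$ and is otherwise blank. A policy *covers* $\theta$ if, on every sequence, it can be coupled with the labels so that client $i$ is served in every round containing a token labelled $i$. Let $K_i$ be the position of the first $i$ in an infinite sequence of such labels.

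**Lemma 3.** *If a policy covers $\theta$, then for every $t$ and every nondecreasing $\varphi$,*

$$\mathbb E\,\varphi(a(t))\le\mathbb E\,\varphi\big(b_{K_1}(t),\dots,b_{K_M}(t)\big).$$

*A policy covers $\theta$ if, given the past, it assigns the channels independently and gives each to client $i$ with probability at least $\theta_i$.*

*Proof:* Label the tokens $j\le0$ too, and regard every client as served in round $0$. Read the labels backwards from token $D_t$. If the first $i$ occurs at position $K_i$, then (3) gives $a_i(t)\le b_{K_i}(t)$.

For the second statement, identify the tokens of round $t$ with $k_t$ of its good channels. Label each by its recipient. Then erase labels independently so that the conditional probability of label $i$ is exactly $\theta_i$. ∎

## IV. Channel Matching without CSI

### A. Extremely Non-Stationary Channels

In this section $\theta_i=1/N$ for all $i$. Put

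$$\Gamma_i=\lceil K_i/M\rceil,\qquad \Delta_p(n)=n^{p+1}-(n-1)^{p+1}.$$

Then $\mathbb P(\Gamma_i>n)=\rho^n$, where $\rho=(1-1/N)^M\ge1/4$. We begin with the lower bound.

**Theorem 1.** *The optimal ratios of matching policies satisfy*

$$\alpha_p\ge\mathbb E\,\Delta_p(\Gamma_1),\qquad \alpha_{\max}\ge2\,\mathbb E\max_i\Gamma_i-1,\qquad \alpha_{\rm w}\ge2N-1.\tag{4}$$

*Moreover, for fixed $M,N$ and even $T\to\infty$, every matching policy has AoI regret at least $(1/16-o(1))MT^2$ on some sequence that changes at most $2M+1$ times.*

*Proof:* See Appendix A.

**Remark 1:** No sublinear regret bound can hold against the instantaneous-CSI oracle defined in [1]. The proof of [1, Theorem 3] invokes the Exp3 guarantee, which concerns the best fixed set of channels. The constant in [1, Theorem 5] depends on the smallest channel mean. Theorem 1 shows that this dependence cannot be removed, even with a bounded number of breakpoints.

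> **Algorithm 1: Random matching.** In every round, choose a fresh uniformly random injection from clients to channels.

**Theorem 2.** *Algorithm 1 attains all the bounds in (4) simultaneously, so each is an equality. In particular,*

$$\alpha_1=\frac{1+\rho}{1-\rho},\qquad \alpha_2=\frac{1+4\rho+\rho^2}{(1-\rho)^2},\qquad \Big|\alpha_{\max}-\frac{2NH_M}{M}\Big|\le1.$$

*Proof:* Add $N-M$ dummy clients and match all $N$ clients uniformly to the channels. The holders of the good channels form a uniform subset of size $|G_t|$. This subset can be generated by making independent uniform draws until $|G_t|$ distinct values appear. Use the first $k_t$ draws as labels, with dummies counted as blank. Thus Algorithm 1 covers $(1/N,\dots,1/N)$.

*Power cost.* Let $\Psi(r)=\frac1M\sum_{h=1}^r\Delta_p(\lceil h/M\rceil)$. This function is linear between consecutive multiples of $M$, and $\Psi(nM)=n^{p+1}$. Lemma 2 and the convexity of $\Phi_p$ give

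$$\Phi_p(r)\le\Psi(r)\,\Phi_p(M)\quad\text{for all } r.$$

Since $\mathbb P(K_1=r)=\mathbb P(K_1\ge r)/N$, every nondecreasing $f$ with $f(0)=0$ satisfies $\mathbb E[f(K_1)-f(K_1-1)]=\mathbb Ef(K_1)/N$. Using Lemma 3, and then this identity for $\Phi_p$ and for $\Psi$, we obtain

$$\begin{aligned}J_p&\le M\,\mathbb E[\Phi_p(K_1)-\Phi_p(K_1-1)]=\frac MN\,\mathbb E\,\Phi_p(K_1)\\&\le\frac MN\,\Phi_p(M)\,\mathbb E\,\Psi(K_1)=\mathrm{OPT}_p\cdot\mathbb E\,\Delta_p(\Gamma_1).\end{aligned}$$

*Maximum AoI.* With $K=\max_iK_i$, Lemmas 1–3 give

$$J_{\max}\le\mathbb EB_K\le(2\,\mathbb E\lceil K/M\rceil-1)\,\mathrm{OPT}_{\max}.$$

*Weighted AoI.* Each client has expected cumulative age at most $\mathbb EB_{K_1}\le(2N-1)B_1$. On the other hand, $\mathrm{OPT}_c\ge B_1\sum_ic_i$.

The explicit values follow from the first two moments of $\Gamma_1$ and from $\mathbb EK=NH_M$. ∎

The staleness term in the convergence bound of [1, Theorem 1] is the squared mean age $\bar a^2=(\frac1M\sum_ia_i)^2$. We can also determine the order of its ratio.

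**Corollary 1.** *For $\varphi=\bar a^2$, we have $\alpha_\varphi=\Theta(N^2/M^2)$.*

*Proof:* Let $r=\lceil M/2\rceil$. In any schedule, at least half of the ages at time $t$ are at least $b_r(t)$. By Lemma 2,

$$\Phi_2(M)\le8\Phi_2(r)\le8M\sum_tb_r(t)^2\le32M\,\mathrm{OPT}_\varphi.$$

Algorithm 1 therefore has $J_\varphi\le J_2/M\le32\alpha_2\,\mathrm{OPT}_\varphi$. Since $1-\rho\ge M/(2N)$, we have $\alpha_2=O(N^2/M^2)$. The lower bound is in Appendix A. ∎

### B. Stationary Channels

Now let the sets $G_t$ be independent and identically distributed, with $\lambda=\mathbb E|G_1|>0$. Define the stationary ratio as the infimum over matching policies of the supremum, over all such laws, of $\limsup_T\mathbb EJ_1/\mathbb E\,\mathrm{OPT}_1$.

**Theorem 3.** *The stationary ratio is exactly $2N/(M+1)$.*

*Proof:* Let $\nu_r=\min\{n:D_n\ge r\}$. Then $\mathbb Eb_r(t)=\sum_{n=0}^t\mathbb P(D_n<r)$, which increases to $\mathbb E\nu_r$. We have

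$$\frac r\lambda\le\mathbb E\nu_r\le\frac{r}{\mathbb P(G_1\ne\emptyset)}.$$

The first inequality follows from Wald's identity, and the second from waiting for $r$ nonempty rounds.

Algorithm 1 serves a given client with probability $\lambda/N$, independently across rounds. Its expected total age is thus at most $MN/\lambda$ per round. The oracle's long-run average is at least $M(M+1)/(2\lambda)$, which proves the upper bound.

Conversely, let the channels be independently good with probability $\mu$. Every matching policy then has long-run average $M/\mu$. Its ratio is at least $\frac{2(1-(1-\mu)^N)}{\mu(M+1)}$, which tends to $2N/(M+1)$ as $\mu\to0$. ∎

**Remark 2:** Since $\rho\le e^{-M/N}$ and $x\coth x$ is increasing,

$$\alpha_1\le\coth\frac{M}{2N}\le\frac{2N}{M}\cdot\frac12\coth\frac12<1.082\cdot\frac{2N}M.$$

With many clients, most of the worst-case ratio is therefore already present on stationary channels.

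## V. Channel Allocation with Replication

Assume $M\ge2$. Giving each channel to an independent uniform client covers $(1/M,\dots,1/M)$. The proof of Theorem 2 then applies with $N$ replaced by $M$. This policy has ratio at most $\frac{e+1}{e-1}<2.17$ for total AoI and at most $2H_M+1$ for maximum AoI. We now find the optimal orders for the maximum and weighted costs.

### A. Allocation Based on Fairness

Let $z_0=1$ and $z_{j+1}=2^{z_j}$, and put $\log^*M=\min\{j:z_j\ge M\}$.

**Theorem 4.** *For all $N\ge M$, we have $\beta_{\max}\ge\frac23\log^*M-7$. If $N\ge2M$, then $\beta_{\max}\ge2\log^*M-13$. A replicating policy whose assignments do not depend on past channel states or outcomes has ratio $\Omega(\log M)$.*

*Proof:* See Appendix B.

To match these bounds, we give more channels to the waiting clients as their number falls. The same principle gives iterated logarithms in parallel load balancing, as in the work of Lenzen and Wattenhofer [10]. Here the number of good channels is unknown and changes arbitrarily, so we use one rule that handles every stage at once.

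> **Algorithm 2: Square-root rank allocation.** In every round:
> 1. Rank the clients by age, with rank $1$ the oldest and ties broken arbitrarily.
> 2. Give each channel independently to rank $r$ with probability $w_r=\sqrt{r/M}-\sqrt{(r-1)/M}$.

**Theorem 5.** *For all $N\ge M$, Algorithm 2 has ratio at most $2\log^*M+41$ for maximum AoI and less than $4.09$ for total AoI.*

*Proof:* We have $w_r\ge1/(2\sqrt{rM})\ge1/(2M)$. The proof of Theorem 2, with $N$ replaced by $2M$, gives a total-AoI ratio of at most $\coth(1/4)<4.09$.

For the maximum AoI, fix $s$. Call a client *waiting* if it has not been served after round $s$. The waiting clients always occupy the first ranks. For the analysis, extend the sequence beyond $T$ by rounds in which all channels are good.

Divide the rounds after $s$ into stages $j=0,\dots,\log^*M-1$. Stage $j$ starts with at most $M/z_j^4$ waiting clients and consists of successive *attempts*. An attempt is the shortest next run of rounds containing at least $8M/z_j$ tokens. It therefore contains fewer than $M(1+8/z_j)$ tokens. It succeeds, and ends the stage, if at most $M/z_{j+1}^4$ clients are waiting at its end. After the last stage, no client is waiting.

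During stage $j$, a waiting client receives each channel with probability at least $z_j^2/(2M)$. It remains waiting throughout an attempt with probability at most $e^{-4z_j}$. By Markov's inequality, the conditional probability that an attempt fails is at most

$$z_{j+1}^4e^{-4z_j}=(2/e)^{4z_j}\le3^{-z_j}.$$

The numbers of attempts can thus be coupled below independent geometric variables $Y_j\ge1$ with success probabilities $1-3^{-z_j}$. All stages together then contain fewer than $MZ$ tokens, where

$$Z=\sum_{j<\log^*M}(1+8/z_j)Y_j,\qquad \mathbb EZ\le\log^*M+\sum_{j\ge0}\frac{8/z_j+3^{-z_j}}{1-3^{-z_j}}<\log^*M+20.$$

The first three terms of the last series are $12.5$, $4.625$ and $2.0375$, and the remainder is below $0.51$.

If some client is waiting at time $t$, then $D_t-D_s<M\lceil Z\rceil$. The law of $Z$ depends on neither $s$ nor the sequence. Summing the resulting probability bound over $s\le t$ gives

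$$\mathbb E\max_ia_i(t)\le\mathbb E\,b_{M\lceil Z\rceil}(t).$$

Lemmas 1 and 2 now yield $J_{\max}\le(2\,\mathbb EZ+1)\,\mathrm{OPT}_{\max}$. ∎

### B. Allocation Based on Contribution

Let $Q$ be the largest integer with $2(4Q)^{Q-1}\le M$, and let $A$ be the smallest positive integer with $A^A>M$. Both are $(1+o(1))\ln M/\ln\ln M$.

**Theorem 6.** *For all $N\ge M$, we have $\beta_{\rm w}\ge Q/8$. This holds even when the sets $G_t$ are independent and identically distributed with a known law.*

*Proof:* See Appendix C.

Randomizing in proportion to the square roots of the weights is a standard rule on stationary channels [11]. We apply it separately within groups whose sizes grow geometrically.

> **Algorithm 3: Grouped square-root allocation.**
> 1. For $g=1,\dots,A$, let $C_g=\{r\le M:A^{g-1}\le r<A^g\}$ and $S_g=\sum_{r\in C_g}\sqrt{c_r}$.
> 2. For $r\in C_g$, set $\theta_r=\sqrt{c_r}/(AS_g)$, with $\theta_r=0$ when $c_r=0$.
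> 3. In every round, give each channel independently to client $r$ with probability $\theta_r$. Leave it unused with the remaining probability.

**Theorem 7.** *For all weights and all $N\ge M$, Algorithm 3 has ratio at most $18A$. Hence $\beta_{\rm w}=\Theta(\log M/\log\log M)$.*

*Proof:* Let $m_g=A^g$. By Lemmas 2 and 3, a client $r\in C_g$ of positive weight has expected cumulative age at most

$$\mathbb EB_{K_r}\le\big(2\,\mathbb E\lceil K_r/m_g\rceil-1\big)B_{m_g}\le\Big(\frac2{\theta_rm_g}+1\Big)B_{m_g}.$$

Since $m_g\le Ar$, we also have $B_{m_g}\le(2A-1)B_r$. Multiplying by $c_r$ and summing gives

$$J_c\le2A\sum_g\frac{S_g^2B_{m_g}}{m_g}+(2A-1)\sum_rc_rB_r.\tag{5}$$

The last sum is at most $\mathrm{OPT}_c$ by Lemma 1.

To bound the first sum, fix $g$ and an optimal schedule. Partition $\{0,\dots,T\}$ into the intervals $I_h=\{t:\lfloor D_t/m_g\rfloor=h\}$, and let $\ell_h=|I_h|$. A pair $s\le t$ with $D_t-D_s<m_g$ lies in intervals whose indices differ by at most one. Thus

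$$B_{m_g}\le\sum_h(\ell_h^2+\ell_{h-1}\ell_h)\le2\sum_h\ell_h^2.$$

Suppose client $r$ is served $n_r$ times in $I_h$ after its first round. Those rounds contain fewer than $m_g$ tokens, and $|C_g|\le m_g$. So $\sum_{r\in C_g}(n_r+1)\le2m_g$. By (1) and the Cauchy–Schwarz inequality, the cost of group $g$ on $I_h$ is at least

$$\frac{\ell_h^2}2\sum_{r\in C_g}\frac{c_r}{n_r+1}\ge\frac{\ell_h^2S_g^2}{4m_g}.$$

Summing over $h$ and $g$ gives $\sum_gS_g^2B_{m_g}/m_g\le8\,\mathrm{OPT}_c$. Substituting in (5) completes the proof. ∎

## VI. Numerical Results

The table evaluates Theorems 2 and 3 at three system sizes used in [1]. The entries come from the exact formulas for matching policies.

| $(M,N)$ | Total AoI, stationary | Total AoI, arbitrary channels | Worst weights, arbitrary channels |
|---|---|---|---|
| $(2,5)$ | 3.33 | 4.56 | 9 |
| $(4,6)$ | 2.40 | 2.86 | 11 |
| $(20,30)$ | 2.86 | 3.06 | 59 |

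These worst-case values are compatible with the gains over random matching that [1] reports on particular channel sequences.

## VII. Conclusions

With one channel per client, we determined the exact cost of missing CSI for total, power, maximum and worst-case weighted AoI. Random matching is optimal for all of them. With replication, the optimal ratio has order $1$ for total AoI, $\log^*M$ for maximum AoI, and $\log M/\log\log M$ for weighted AoI. The leading constants under replication remain open, except for the maximum AoI when $N\ge2M$. These results concern staleness and do not by themselves give lower bounds on training loss.

## Appendix A: Proof of Theorem 1

**Frame construction.** Form a random sequence of $n$ frames. Each frame consists of a *burst* of $m$ rounds followed by $L$ *silent* rounds, in which no channel is good. Assume that every burst contains at least $M$ tokens. Below, $o(1)$ refers to $L\to\infty$ with all other parameters fixed.

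Cyclic service reaches every client in every burst. Its ages are at most $m+u$ in the $u$-th silent round of a frame, and at most $L+2m$ at all times. Hence every such sequence satisfies

$$\mathrm{OPT}_p\le(1+o(1))\frac{nML^{p+1}}{p+1},\qquad \mathrm{OPT}_{\max}\le(1+o(1))\frac{nL^2}2.\tag{6}$$

Fix any policy. Let $j'$ be the last frame up to $j$ in which client $i$ is served, with $j'=1$ if there is none. Put $\gamma_i(j)=j-j'+1$. In the $u$-th silent round of frame $j$, the age of client $i$ is at least $(\gamma_i(j)-1)L+u$. Comparison with an integral gives

$$\sum_{u=1}^L\big((\gamma-1)L+u\big)^p\ge\frac{L^{p+1}}{p+1}\Delta_p(\gamma).\tag{7}$$

Average over the random sequence and use (6). Each of the following then holds on some fixed sequence:

$$\frac{J_p}{\mathrm{OPT}_p}\ge\frac{1-o(1)}{nM}\sum_{j=1}^n\sum_{i=1}^M\mathbb E\,\Delta_p(\gamma_i(j)),\tag{8}$$

$$\frac{J_{\max}}{\mathrm{OPT}_{\max}}\ge\frac{1-o(1)}n\sum_{j=1}^n\Big(2\,\mathbb E\max_i\gamma_i(j)-1\Big).\tag{9}$$

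These bounds apply to both classes of policies.

**Matching policies.** Take $m=M$. In each burst round, let exactly one channel be good, chosen independently and uniformly. A single random good channel is also used in the lower bound of [5].

Whatever matching is chosen, each client holds the good channel with conditional probability $1/N$. The recipients in the burst rounds are therefore independent labels with $\theta_i=1/N$. Reading them backwards shows that $(\gamma_i(j))_i$ has the law of $(\min(\Gamma_i,j))_i$. Let $L\to\infty$ and then $n\to\infty$ in (8) and (9). This proves the first two bounds in (4).

For the third, take $c=(1,0,\dots,0)$ and bursts of one such round. The oracle serves client $1$ in every frame, at total cost $(1+o(1))nL^2/2$. Under any matching policy, $\gamma_1(j)$ has the law of $\min(K_1,j)$. By (7), the same limits give a ratio of at least $2\,\mathbb EK_1-1=2N-1$.

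**Regret.** Take $m=M$ and $n=2$, so that $T=2(M+L)$ and the sequence changes at most $2M+1$ times. By (7), the expected total AoI is at least

$$\frac{ML^2}2\big(1+(1+2\rho)\big).$$

Subtracting (6) leaves $(\rho-o(1))ML^2\ge(1/16-o(1))MT^2$.

**Lower bound in Corollary 1.** Again take $m=M$. For $\varphi=\bar a^2$, the oracle pays at most $(1+o(1))nL^3/3$. By Jensen's inequality, a matching policy pays at least $L^2(\mathbb E\min(\Gamma_1,j)-1)^2$ in expectation in each silent round of frame $j$. The same limits give

$$\alpha_\varphi\ge\frac{3\rho^2}{(1-\rho)^2}\ge\frac{3N^2}{16M^2},$$

where we used $\rho\ge1/4$ and $1-\rho\le M/N$. ∎

## Appendix B: Proof of Theorem 4

Use the frame construction of Appendix A. In each burst round, the good channels form an independent uniform subset of size $k=\min(M,\lfloor N/2\rfloor)$. Take $m=\lceil M/k\rceil$. Then $m\le3$, and $m=1$ when $N\ge2M$.

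**Lemma 4.** *Fix the assignments for $h\ge1$ burst rounds, and fix a set of at least $u$ clients, where $u\ge8h$. Put $u'=(u/4)e^{-8hM/u}$. With probability at least $1-2/u'$, at least $u'$ of these clients are served in none of the $h$ rounds.*

*Proof:* Call a client in the set *light* if it holds at most $2hN/u$ channels, summed over the $h$ rounds. At least $u/2$ clients are light, and $2hN/u\le N/4$.

A client that holds $x\le N/4$ channels in a round is missed with probability

$$f(x)=\prod_{i=0}^{k-1}\Big(1-\frac x{N-i}\Big)\ge\Big(1-\frac{2x}N\Big)^M\ge e^{-4Mx/N}.$$

So a light client is missed in all $h$ rounds with probability at least $e^{-8hM/u}$. The number $X$ of light clients missed throughout has $\mathbb EX\ge2u'$.

Different clients hold disjoint sets of channels. Comparing factors shows that $f(x+x')\le f(x)f(x')$ for $x,x'\le N/4$. Since the rounds are independent, the indicators in $X$ have nonpositive pairwise covariances, and $\operatorname{Var}X\le\mathbb EX$. Chebyshev's inequality gives $\mathbb P(X<u')\le4/\mathbb EX\le2/u'$. ∎

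**Arbitrary policies.** The first two claims are trivial if $\log^*M\le6$. Otherwise, put $h=\log^*M-6$. Define $v_0=1$ and $v_{i+1}=4v_ie^{8v_i}$.

Since $80ve^{8v}\le2^{20v}$ for $v\ge1$, induction gives $20v_i\le z_{i+4}$. Also $z_{h+5}<M$. Hence $v_h\le(\log_2M)/20$, and $M/v_i\ge8$ for all $i\le h$.

Consider $h$ consecutive burst rounds. Apply Lemma 4 to one round at a time, conditioning on the past and on the current assignment, with $u=M/v_i$ and $u'=M/v_{i+1}$. Some client is missed in all $h$ rounds, except with probability at most

$$\sum_{i=1}^h\frac{2v_i}M\le\frac{h\log_2M}{10M}\le\frac1h.$$

The last step uses $h\le\log_2M$ and $(\log_2M)^3\le10M$.

Apply this to the last $h$ burst rounds up to the end of a frame $j>h$. These rounds include the last $\lfloor h/m\rfloor$ complete bursts. Therefore

$$\mathbb E\max_i\gamma_i(j)\ge1+\lfloor h/m\rfloor(1-1/h)\ge\lfloor h/m\rfloor.$$

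Letting $L\to\infty$ and then $n\to\infty$ in (9) gives $\beta_{\max}\ge2\lfloor h/m\rfloor-1$. The cases $m\le3$ and $m=1$ give the first two claims.

**Policies without feedback.** Condition on all assignments, which are now independent of the sequence. For large $M$, apply Lemma 4 once with $u=M$ and $h=\lfloor\frac18\ln(M/16)\rfloor$. Then $u'\ge4$, so some client is missed in all $h$ rounds with probability at least $1/2$. By (9), the ratio is at least $\lfloor h/m\rfloor=\Omega(\log M)$. ∎

## Appendix C: Proof of Theorem 6

For $j=1,\dots,Q$, put $m_j=(4Q)^{j-1}$ and $q_j=Q^{-(j-1)}$. Form disjoint classes of clients, where class $j$ has $m_j$ clients, each of weight $q_j/m_j$. This is possible because $\sum_{h\le j}m_h\le2m_j\le M$. All other clients have weight zero.

Independently in each round, draw a level $\ell\in\{1,\dots,Q\}$ with $\mathbb P(\ell\ge j)=q_j$. Let the good channels be a uniform subset of size $2m_\ell$.

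An oracle with instantaneous CSI can serve all of classes $1,\dots,\ell$. A client of class $j$ then has expected age at most $1/q_j$. Hence

$$\mathbb E\,\mathrm{OPT}_c\le Q(T+1).\tag{10}$$

Now suppose that a policy gives class $j$ a fraction $s$ of the channels in some round. The assignment is independent of that round's level and good set. At a level $h\le j$, the class receives $2m_hs$ good channels in expectation. At a higher level, at most $m_j$ of its clients are served. Since $q_hm_h=4^{h-1}$, the expected number served is at most

$$m_j\,\mathbb P(\ell>j)+2s\sum_{h\le j}q_hm_h\le m_jq_j\Big(\frac1Q+3s\Big).$$

Let $s_j$ be the expected fraction given to class $j$, averaged over the $T$ rounds. Then $\sum_js_j\le1$. On average over the clients of class $j$, the expected number of services is at most $Tq_j(1/Q+3s_j)$. By (1), Jensen's inequality, and the Cauchy–Schwarz inequality,

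$$\mathbb EJ_c\ge\sum_{j=1}^Q\frac{(T+1)^2}{2\big(q_j^{-1}+T(1/Q+3s_j)\big)}\ge\frac{Q^2(T+1)^2}{2\big(4T+\sum_jq_j^{-1}\big)}.$$

Together with (10), this gives $\liminf_T\mathbb EJ_c/\mathbb E\,\mathrm{OPT}_c\ge Q/8$. For each $T$, some fixed sequence has a ratio at least as large as this ratio of expectations. ∎
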